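# Matérn Learning of Holomorphic Operators: Training Design, Optimal Budget Exponents, and a Barrier inside the Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast two-stage operator learning with an isotropic Matérn kernel can converge when the training inputs may be chosen. The model class consists of functions whose $j$-th Fourier coefficient is at most $Bj^{-s}$ in modulus, with $s>1$. The operator is bounded and holomorphic near this class, and its outputs lie in $H^\sigma$ on a $d$-dimensional domain, with $\sigma>d/2$. The data are exact, and the $L_2$ error is measured uniformly over the class.

For every fixed Matérn smoothness and length scale, we construct operator-independent training inputs for which the error is
$$O\big(\min(N,n)^{-(s-1)+\varepsilon}+m^{-\sigma/d}\big).$$
Here $N$, $n$ and $m$ count training pairs, equispaced input sensors and output points. No deterministic method has better worst-case exponents. Thus the finite smoothness of the kernel does not limit the rate, and the budget rule is $N\approx n\approx m^{\sigma/(d(s-1))}$.

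The training inputs lie in an arbitrarily small neighborhood of the model class, and they cannot be confined to the class. With fully observed training inputs inside it, the best worst-case exponent of Matérn regression is exactly $(s-1)/(2s-1)<1/2$. This holds even if the inputs, the length scale and the regularization are tailored to the target. All results are asymptotic.

## 1 Introduction

The two-stage kernel method of Batlle et al. (2024) learns an operator $\mathcal G$ by interpolating its sampled outputs as a function of its sampled inputs and then reconstructing an output function. Kempf (2026) asks how the number $N$ of training pairs, the number $n$ of input sensors and the number $m$ of output points should be balanced. For a Matérn kernel of smoothness $\nu$ and outputs in $H^\sigma$ on a $d$-dimensional domain, his condition becomes
$$
\frac{\log N}{\log m}\ \ge\ \frac{n(2\sigma-d)}{2d\nu}. \tag{1}
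$$
On an infinite-dimensional model class, $n$ must grow with the accuracy, so (1) gives no polynomial budget.

Many PDE solution operators are holomorphic. If the input coefficients decay like $j^{-s}$, sparse polynomial interpolation approximates such operators uniformly at the rate $N^{-(s-1)+\varepsilon}$ (Chkifa et al., 2014; Cohen and DeVore, 2015). Lower bounds for holomorphic classes are given by Adcock et al. (2024) and, under noise, by Hoang et al. (2026). Among kernel results, the closest is that of Alberti et al. (2026). For a fixed finite number of parameters, they obtain faster than algebraic convergence with analytic kernels and smoothness-dependent algebraic rates with Sobolev kernels. Shi et al. (2026) study resolution independence through limiting kernels.

One would not expect a fixed Matérn kernel to compete with sparse polynomials. It is isotropic and has finite smoothness, and in fixed dimension such kernels are subject to inverse and saturation theorems (Schaback and Wendland, 2002).

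Our main result, Theorem 5, shows that it does compete. For $s>1$, bounded holomorphic targets and exact data, plain Matérn interpolation attains the rate $N^{-(s-1)+\varepsilon}$ on suitably designed training inputs. This includes the kernel $e^{-\|u-u'\|_{L_2}}$, which is not even differentiable. The resulting budget rule has optimal exponents in $N$, $n$ and $m$ (Theorems 6 and 7). The design uses inputs slightly outside the model class, and Theorem 10 shows that this is necessary. For fully observed inputs inside the class, the best exponent is $(s-1)/(2s-1)$. We know of no earlier version of either result.

The construction exploits the holes in a point set. In dimension almost $\log N$, any $N$ points leave a fairly large hole, and inside it the interpolation residual is analytic. The residual can therefore be cut off to a smaller region at a controlled cost in native norm, and a further round of points reduces it by another power of $N$. We repeat this a bounded number of times. Finally we translate the whole design so that the last hole contains the model class.

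Section 2 fixes the setting, and Section 3 collects the kernel estimates. Section 4 constructs the training inputs, and Section 5 derives the budget rule. Section 6 treats training inside the model class, Section 7 applies the results to Darcy flow, and Section 8 concludes.

## 2 The Two-Stage Framework for Holomorphic Operators

### 2.1 The Setting

Let $\psi_1,\psi_2,\dots$ be the real orthonormal Fourier basis on $\Omega=[0,1]^{d_\Omega}$, ordered by the maximum norm of the frequency. We identify $u=\sum_jx_j\psi_j$ with $x\in\ell_1$ and write $|x|_1$, $|x|_2$ for the sequence norms. Thus $|x|_2=\|u\|_{L_2}$ and $\|u\|_\infty\le\sqrt2|x|_1$. The model class is
$$
\mathcal M=\{x:\ |x_j|\le b_j\text{ for all }j\},\qquad 0\le b_j\le Bj^{-s},\quad s>1. \tag{2}
$$
Let $\operatorname{Hol}(\mathcal M,\delta)$ be the set of scalar functions that are holomorphic and bounded by one on $\{x\in\ell_1(\mathbb C):\operatorname{dist}_1(x,\mathcal M)<\delta\}$.

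**Assumption 1.**

1. $\mathcal M$ is given by (2), $\mathcal D\subseteq\mathbb R^d$ is a bounded Lipschitz domain, and $\sigma>d/2$.
2. $\mathcal G$ maps each real $u$ with $\operatorname{dist}_1(u,\mathcal M)<\delta$ to a continuous function on $\mathcal D$, and $\|\mathcal G(u)\|_{H^\sigma(\mathcal D)}\le1$ for $u\in\mathcal M$.
3. For each $y\in\mathcal D$, the map $u\mapsto\mathcal G(u)(y)$ extends to an element of $\operatorname{Hol}(\mathcal M,\delta)$.
4. $X\subseteq\Omega$ is a uniform periodic grid of $n$ points, with an odd number in each direction. $Y\subseteq\mathcal D$ has $m$ points and fill distance at most $C_Ym^{-1/d}$.

The Matérn kernel with smoothness $\nu>0$ and length scale $\tau>0$ is the Gaussian mixture
$$
K(x,x')=\int_0^\infty e^{-t|x-x'|_2^2}\,p(t)\,dt,\qquad p(t)\propto t^{-\nu-1}e^{-1/(4\tau^2t)},\quad \int_0^\infty p=1. \tag{3}
$$
Let $S_X$ and $S_Y$ denote sampling on $X$ and $Y$. The surrogate is
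$$\mathcal A=A_{\rm on}\circ A_{\rm off}\circ S_X .$$
The offline stage $A_{\rm off}$ interpolates the pairs $(S_Xu_i,S_Y\mathcal G(u_i))$ componentwise. It uses the kernel (3), evaluated at the root-mean-square distance between sensor vectors. The online stage is
$$
A_{\rm on}(w)=\operatorname*{argmin}_{v\in\mathcal V}\ |S_Yv-w|_2^2+\lambda\|v\|_{\mathcal V}^2,\qquad \lambda=m^{1-2\sigma/d},
$$
where $\mathcal V$ is a native space norm-equivalent to $H^\sigma(\mathcal D)$. This is the method analyzed by Kempf (2026), with his scaling of $\lambda$.

### 2.2 Location of the Training Inputs

Kempf (2026) assumes that the training inputs belong to $\mathcal M$ and measures their quality by the fill distance. We allow any real input within a small $\ell_1$-distance of $\mathcal M$. This is natural when a PDE solver generates the data. The error is still measured on $\mathcal M$ only.

## 3 Kernel Estimates in Infinite Dimension

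Let $\mathcal H$ and $\mathcal H_t$ be the native spaces on $\ell_2$ of $K$ and of $e^{-t|x-x'|_2^2}$. We use the same symbols for functions with values in a Hilbert space $W$, with the kernel multiplied by the identity. Recall that $\|f\|_{\mathcal H}\le a$ if and only if
$$
\Big|\sum_i\langle f(x_i),w_i\rangle\Big|^2\le a^2\sum_{i,j}K(x_i,x_j)\langle w_i,w_j\rangle \tag{4}
$$
for all finite families. Restricting the $x_i$ to a finite set $U$ characterizes the norm of the interpolant $\mathcal I_Uf$. Also $\|f(x)\|\le\|f\|_{\mathcal H}$.

Expanding $e^{2t\langle x,x'\rangle}$ shows that the functions
$$
e^{-t|x|_2^2}\sqrt{(2t)^{|\alpha|}/\alpha!}\;x^\alpha \tag{5}
$$
form an orthonormal basis of the scalar space $\mathcal H_t$ (cf. Steinwart et al., 2006). By the Cauchy–Schwarz inequality, every $f\in\mathcal H_t$ is entire and satisfies $\|f(x+iy)\|\le\|f\|_{\mathcal H_t}e^{2t|y|_2^2}$.

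**Lemma 2.** *Let $t_0\ge1$. Let $f_t$, $t\in[t_0,2t_0]$, be pointwise continuous in $t$ with $\|f_t\|_{\mathcal H_t}\le a$. Then their average $f$ satisfies*
$$\|f\|_{\mathcal H}\le Ct_0^{\nu/2}a,\qquad \|f(x+iy)\|\le ae^{4t_0|y|_2^2}.$$

*Proof.* Apply the analogue of (4) to each $f_t$, average with Jensen's inequality, and use $t_0^{-1}\le Ct_0^\nu p(t)$ on $[t_0,2t_0]$. This gives (4) for $f$ with the stated constant. The second bound holds for each $f_t$. ∎

**Lemma 3.** *Let $U$ consist of $N$ points at mutual $\ell_2$-distance at least $q$. The least eigenvalue $\lambda_U$ of its kernel matrix satisfies*
$$\lambda_U\ge c\,(1+q^{-2}\log 2N)^{-\nu}.$$
*Moreover, if $\mathcal I_Uf=\sum_{z\in U}K(\cdot,z)w_z$, then*
$$
\|\mathcal I_Uf\|_{\mathcal H}\le\sqrt{N/\lambda_U}\,\max_{z\in U}\|f(z)\|,\qquad \sum_{z\in U}\|w_z\|\le\sqrt{N/\lambda_U}\,\|\mathcal I_Uf\|_{\mathcal H}. \tag{6}
$$

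*Proof.* For $t\ge1+q^{-2}\log2N$, the off-diagonal row sums of the Gaussian kernel matrix are at most $1/2$, so its least eigenvalue is at least $1/2$. For all other $t$ the matrix is positive semidefinite. Integrating against $p$ gives the first claim. The bounds (6) follow from the quadratic form for $\|\mathcal I_Uf\|_{\mathcal H}^2$ and the Cauchy–Schwarz inequality. ∎

## 4 Construction of the Training Inputs

### 4.1 Sparse Subspaces and Tubes

Fix $\gamma\in(1/s,1)$. For a large parameter $L$, which will be comparable to $\log N$, set
$$
\omega=(\log L)^{1/4},\qquad \theta=e^{-\omega^2}=L^{-o(1)},\qquad J_0=\lceil L^\gamma\rceil,\qquad J=\lceil L/\omega\rceil .
$$
All $o(\cdot)$ and $O(\cdot)$ terms refer to $L\to\infty$. They may depend on $s,B,\delta,\nu,\tau,\gamma$ and the number $\varepsilon$ below, but on nothing else. Note that $C^J=e^{o(L)}$ for every constant $C$, whereas $2^{-\omega L}$ is eventually smaller than every $e^{-CL}$.

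Define the downward closed family of finite sets
$$
\Lambda=\Big\{A\subseteq\{J+1,J+2,\dots\}:\ \prod_{j\in A}(j/J_0)\le e^L\Big\}.
$$
Every $A\in\Lambda$ has $\#A\le L/\log(J/J_0)\le J$, and its elements are at most $J_0e^L$. For every $\eta>0$,
$$
\#\Lambda\le e^{(1+\eta)L}\prod_{j>J}\big(1+(J_0/j)^{1+\eta}\big)\le e^{(1+\eta)L+J_0/\eta}.
$$
Hence $\#\Lambda\le e^{L+o(L)}$.

For finite $A\subseteq\{J+1,\dots\}$, let $V_A$ be the space of sequences supported in $\{1,\dots,J\}\cup A$, and let $x_A$ be the projection of $x$ onto $V_A$. Put $V_\Lambda=\bigcup_{A\in\Lambda}V_A$. We use the anchored decomposition (Kuo et al., 2010),
$$
\Delta_Af(x)=\sum_{A'\subseteq A}(-1)^{\#(A\setminus A')}f(x_{A'}).
$$
If $x\in V_S$, then $\Delta_Af(x)=0$ unless $A\subseteq S$, and $f(x)=\sum_{A\subseteq S}\Delta_Af(x)$.

Let $V^{\rm aux}$ be the space of sequences supported in $\{J_0+1,\dots,J\}$, with projection $x\mapsto x^{\rm aux}$. The holes will be found in these coordinates. Let $\mathcal M_0=\{x\in\mathcal M:x_j=0\text{ for }j>J_0\}$. For $c\in V^{\rm aux}$, define the tube
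$$
T(c,\rho)=\{x\in V_\Lambda:\ \operatorname{dist}_2(x,\mathcal M_0+c)\le\rho\}.
$$
Each projection $x\mapsto x_A$ maps this tube into itself.

### 4.2 Localization in the Native Space

The following lemma cuts an analytic function off to a tube. The cost in native norm is essentially $(\#\Lambda)^{1/2}$.

**Lemma 4.** *Let $1/L\le\rho\le1$ and $c\in V^{\rm aux}$. There is a linear map $\Gamma$ from continuous functions $r:T(c,\rho)\to W$ to entire functions in $\mathcal H$ with the following properties. Suppose that $\|r\|\le a$ on $T(c,\rho)$.*

1. *We have $\|\Gamma r\|_{\mathcal H}\le ae^{L/2+o(L)}$. The same bound holds for $\|\Gamma r(x+iy)\|$ whenever $|y|_2\le\theta\rho$.*
2. *If $x\in V_\Lambda$ and $|x^{\rm aux}-c|_2\ge2\rho$, then $\|\Gamma r(x)\|\le a\,2^{-\omega L}e^{o(L)}$.*
3. *Assume that for all $A\in\Lambda$ and $x\in T(c,\rho/2)\cap V_A$, the restriction of $r$ to the ball of radius $\rho/2$ about $x$ in $V_A$ extends holomorphically to the ball of radius $\rho/\theta$ in $V_A+iV_A$, with bound $a'\ge a$. Then*
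$$\|\Gamma r-r\|\le a'\,2^{-\omega L}e^{o(L)}\quad\text{on }T(c,\rho/2).$$
4. *Let $W_0=\bigoplus_{A\in\Lambda}L_2(T(c,\rho)\cap V_A)$, with normalized Lebesgue measures. For scalar $r$ and real $x$, we have $\Gamma r(x)=\langle r,\Phi(x)\rangle_{W_0}$, where the $W_0$-valued function $\Phi$ satisfies the bounds of part 1 with $a=1$.*

*Proof.* We mollify on each $V_A$ and then glue the results together. The mollifier is a higher-order combination of Gaussians, a device used also by Eberts and Steinwart (2013).

*Mollification.* Let $t_0=32\omega L/\rho^2$ and $t\in[t_0,2t_0]$. Put $\beta_i=1+i/J$ for $0\le i\le J$. Let $a_i$ be the Lagrange weights for which $\sum_ia_iP(\beta_i)=P(0)$ whenever $\deg P\le J$. Then
$$
\sum_i|a_i|\le\sum_i\frac{(2J)^J}{i!\,(J-i)!}\le(4e)^J .
$$
For $A\in\Lambda$, write $d_A=\dim V_A\le2J$ and $T_A=T(c,\rho)\cap V_A$. Let $G$ be a standard Gaussian vector in $V_A$, and set
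$$
h_{A,t,y}(x)=\Big(\frac t\pi\Big)^{d_A/2}\sum_ia_i\,\mathbb E\exp\Big(-t\Big|x-y-\sqrt{\tfrac{\beta_i-1}{2t}}\,G\Big|_2^2\Big),\qquad 
g_{A,t}=\int_{T_A}h_{A,t,y}\,r(y)\,dy .
$$
Kernel translates have norm one, so $\|h_{A,t,y}\|_{\mathcal H_t}\le(4e)^J(t/\pi)^{d_A/2}$.

The set $T_A$ lies in the product of a cube of side $2B+2$ in dimension $J_0$ and a ball of radius $\rho$ in dimension $d'=d_A-J_0\in[J/2,2J]$. That ball has volume at most $(2\pi e\rho^2/d')^{d'/2}$. Since $t\le L^4$ and $t\rho^2/d'\le C\omega^2$, we obtain
$$
\operatorname{vol}(T_A)\,\|h_{A,t,y}\|_{\mathcal H_t}\le L^{O(J_0)}(C\omega^2)^J=e^{o(L)}. \tag{7}
$$
In particular, $\|g_{A,t}\|_{\mathcal H_t}\le ae^{o(L)}$.

*Gluing.* Let $\Pi_A$ be the orthogonal projection in $\mathcal H_t$ onto the span of those basis functions (5) for which $\{j>J:\alpha_j>0\}=A$. These projections have mutually orthogonal ranges, and
$$
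\Pi_Af(x)=e^{-t|x|_2^2}\Delta_A\big(e^{t|\cdot|_2^2}f\big)(x)=\sum_{A'\subseteq A}(-1)^{\#(A\setminus A')}e^{-t|x-x_{A'}|_2^2}f(x_{A'}). \tag{8}
$$
Define
$$
\Gamma_tr=\sum_{A\in\Lambda}\Pi_Ag_{A,t},\qquad \Gamma r=\frac1{t_0}\int_{t_0}^{2t_0}\Gamma_tr\,dt .
$$
Orthogonality gives $\|\Gamma_tr\|_{\mathcal H_t}\le(\#\Lambda)^{1/2}ae^{o(L)}$. Part 1 follows from Lemma 2, because $t_0\theta^2\rho^2=o(L)$.

For part 4, let $\Phi_t(x)$ have the components $\operatorname{vol}(T_A)\Pi_Ah_{A,t,y}(x)$, indexed by $A\in\Lambda$ and $y\in T_A$. By (7), $\|\Phi_t\|_{\mathcal H_t}^2\le\#\Lambda\,e^{o(L)}$. Its average $\Phi$ over $t$ has the required properties.

*Pointwise bounds.* Extend $r|_{T_A}$ by zero to $V_A$ and call the extension $\bar r$. For $x\in V_A$, convolution of Gaussians gives
$$
g_{A,t}(x)=\sum_ia_i\,\mathbb E\,\bar r(x+G_i),\qquad G_i=\sqrt{\beta_i/(2t)}\,G .
$$
The moment bound $\mathbb E|G|_2^q\le(d_A+q)^{q/2}$ with $q=\omega L$ yields
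$$
\mathbb E\,(2|G_i|_2/\rho)^{\omega L}\le2^{-\omega L}. \tag{9}
$$
If $|x^{\rm aux}-c|_2\ge2\rho$, then $\bar r(x+G_i)=0$ unless $|G_i|_2\ge\rho$. Hence
$$
\|g_{A,t}(x)\|\le a(4e)^J2^{-\omega L}. \tag{10}
$$

Now let $x\in T(c,\rho/2)\cap V_A$, and assume the hypothesis of part 3. Let $P$ be the Taylor polynomial of $y\mapsto r(x+y)$ of degree $2J$. By Cauchy's estimate, the homogeneous term of degree $k$ in the Taylor series has norm at most $a'(\theta|y|_2/\rho)^k$. Therefore
$$
\|\bar r(x+y)-P(y)\|\le
\begin{cases}
2a'\theta^{2J}\le2a'e^{-2\omega L},&|y|_2\le\rho/2,\\
(2J+2)\,a'\,(2|y|_2/\rho)^{\omega L},&|y|_2>\rho/2 .
\end{cases}
$$
Odd Gaussian moments vanish, so $\mathbb EP(G_i)$ is a polynomial in $\beta_i$ of degree at most $J$, with constant term $r(x)$. Thus $\sum_ia_i\mathbb EP(G_i)=r(x)$. Together with (9), this gives
$$
\|g_{A,t}(x)-r(x)\|\le a'2^{-\omega L}e^{o(L)}. \tag{11}
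$$

Finally, let $x\in V_S$ with $S\in\Lambda$. By (8),
$$\Gamma_tr(x)=\sum_{A\subseteq S}\Pi_Ag_{A,t}(x)$$
is a combination of at most $3^J$ values $g_{A,t}(x_{A'})$, with $x_{A'}\in V_A$ and coefficients of modulus at most one. All $x_{A'}$ have the same auxiliary part as $x$, so (10) proves part 2. If $x\in T(c,\rho/2)$, then all $x_{A'}$ lie in that tube, and the same combination of the values $r(x_{A'})$ equals $r(x)$. Hence (11) proves part 3. ∎

### 4.3 Interpolation at the Optimal Rate

**Theorem 5.** *Fix $s>1$ and $B,\delta,\nu,\tau>0$. For every $\varepsilon\in(0,\delta)$ there is an $N_0$ with the following property. For every class (2) and every $N\ge N_0$, there is a set $U$ of at most $N$ real inputs such that*
$$
\sup_{g\in\operatorname{Hol}(\mathcal M,\delta)}\ \sup_{x\in\mathcal M}|g(x)-\mathcal I_Ug(x)|\le N^{-(s-1)+\varepsilon}.
$$
*Every point of $U$ is supported in the first $N$ coordinates and lies within $\ell_1$-distance $\varepsilon$ of $\mathcal M$. Moreover, $\lambda_U\ge N^{-\varepsilon}$.*

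*Proof.* We may assume $\varepsilon<\min(1/4,(s-1)/3)$, and it suffices to prove the error bound with a constant multiple of $\varepsilon$ in the exponent. Set
$$
L=\frac{\log N}{1+3\varepsilon},\qquad k_*=\Big\lceil\frac{s+2}{\varepsilon}\Big\rceil,\qquad \eta_k=e^{-k\varepsilon L},\qquad \rho_k=\theta^{2k+1}L^{-1/2}.
$$
For $0\le k\le k_*$ we have $\rho_k=L^{-1/2-o(1)}$.

**Step 1: Nested holes.** We construct centers $c_k\in V^{\rm aux}$, increasing finite sets $U_k$, and entire functions $f_k\in\mathcal H$ such that
$$
\|f_k\|_{\mathcal H}+\sup_{x,\ |y|_2\le\theta\rho_k}\|f_k(x+iy)\|\le\eta_ke^{L/2+o(L)}. \tag{12}
$$
Start with $c_0=0$, $U_0=\emptyset$, and the $W_0$-valued function $f_0=\Phi$ of Lemma 4 for the tube $T(0,\rho_0)$.

Given stage $k<k_*$, begin with $U'=U_k$. Add a point $z\in T(c_k,\rho_k/2)$ to $U'$ as long as there is one with
$$
\operatorname{dist}_2(z,U')\ge\theta\rho_k\qquad\text{and}\qquad\|(f_k-\mathcal I_{U'}f_k)(z)\|>\eta_{k+1}.
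$$
This is residual-greedy selection (Schaback and Wendland, 2000; Wenzel et al., 2023) with an exclusion radius. Interpolation is an orthogonal projection, so each addition lowers $\|f_k-\mathcal I_{U'}f_k\|_{\mathcal H}^2$ by at least $\eta_{k+1}^2$. By (12), the procedure stops after at most $e^{(1+2\varepsilon)L+o(L)}$ additions.

Call the resulting set $U_{k+1}$, and put $r_{k+1}=f_k-\mathcal I_{U_{k+1}}f_k$. The points of $U_{k+1}$ are $1/L$-separated. Since $k_*$ is fixed, Lemma 3 gives
$$
\#U_{k+1}\le e^{(1+2\varepsilon)L+o(L)},\qquad\lambda_{U_{k+1}}\ge L^{-O(1)}. \tag{13}
$$

Next, choose $c_{k+1}\in V^{\rm aux}$ with
$$
|c_{k+1}-c_k|_2\le\rho_k/4,\qquad |c_{k+1}-z^{\rm aux}|_2\ge4\theta\rho_k\quad\text{for all }z\in U_{k+1}. \tag{14}
$$
Such a point exists. The excluded balls cover at most the fraction
$$\#U_{k+1}(16\theta)^{J-J_0}\le e^{O(L)-\omega L/4}<1$$
of the ball of radius $\rho_k/4$ in $V^{\rm aux}$.

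The tube $T(c_{k+1},\rho_{k+1})$ lies in $T(c_k,\rho_k/2)$ and has distance at least $3\theta\rho_k$ from $U_{k+1}$. The stopping rule therefore gives
$$
\|r_{k+1}\|\le\eta_{k+1}\quad\text{on }T(c_{k+1},\rho_{k+1}). \tag{15}
$$
Let $f_{k+1}=\Gamma r_{k+1}$, with $\Gamma$ taken for this tube. Part 1 of Lemma 4 gives (12) at stage $k+1$.

We also need $f_{k+1}$ to be close to $r_{k+1}$. Consider a complex ball of radius $\rho_{k+1}/\theta=\theta\rho_k$ about a point of the tube. Its points $x+iy$ satisfy $|x-z|_2>|y|_2$ for all $z\in U_{k+1}$. By (3), each $K(\cdot,z)$ extends holomorphically to this ball with modulus at most one. By (6), (12) and (13), $r_{k+1}$ extends holomorphically to the ball with bound $e^{O(L)}$. So part 3 of Lemma 4 applies. On $U_{k+1}$ we have $r_{k+1}=0$, and part 2 applies by (14). Together,
$$
\|f_{k+1}-r_{k+1}\|\le2^{-\omega L}e^{O(L)}\quad\text{on }U_{k+1}\cup T(c_{k+1},\rho_{k+1}/2). \tag{16}
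$$

**Step 2: Accuracy in the last hole.** Write $c_*$, $\rho_*$, $U_*$ for the objects at stage $k_*$, and let $E=U_*\cup T(c_*,\rho_*)$. The function $F=\sum_{k<k_*}\mathcal I_{U_{k+1}}f_k$ is a combination of kernel translates centered in $U_*$, and
$$
f_0-F=r_{k_*}+\sum_{k=1}^{k_*-1}(r_k-f_k).
$$
The tubes are nested, so $E\subseteq U_k\cup T(c_k,\rho_k/2)$ for every $k<k_*$. Since $r_{k_*}$ vanishes on $U_*$, (15) and (16) give
$$
\|f_0-F\|_{W_0}\le2\eta_{k_*}\quad\text{on }E. \tag{17}
$$

Define the training set by $U=U_*-c_*$. No target function has entered its construction. By (13), $\#U\le N$ and $\lambda_U\ge N^{-\varepsilon}$. Its points lie in $V_\Lambda$, so they use only coordinates up to $J_0e^L\le N$. Since $|c_*|_2\le\rho_0$, their $\ell_1$-distance from $\mathcal M$ is at most $2\rho_0\sqrt{2J}=o(1)$.

Let $g\in\operatorname{Hol}(\mathcal M,\delta)$ and $\tilde g=g(\cdot-c_*)$. Take a point of $T(0,\rho_0)\cap V_A$, perturb it in $V_A+iV_A$ by at most $\rho_0/\theta=L^{-1/2}$, and subtract $c_*$. The result lies within $\ell_1$-distance $3\sqrt{2J/L}=o(1)$ of $\mathcal M$. Thus part 3 of Lemma 4 applies to $\tilde g$ with $a=a'=1$. Using part 4, we get
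$$
|\tilde g-\langle\tilde g,f_0\rangle_{W_0}|\le2^{-\omega L}e^{o(L)}\quad\text{on }E .
$$

Put $h=\langle\tilde g,F\rangle_{W_0}$. Since $\|\tilde g\|_{W_0}\le(\#\Lambda)^{1/2}$, (17) yields $|\tilde g-h|\le\eta_{k_*}e^{L/2+o(L)}$ on $E$. Interpolation on $U_*$ reproduces $h$, so
$$\tilde g-\mathcal I_{U_*}\tilde g=(\tilde g-h)-\mathcal I_{U_*}(\tilde g-h).$$
By (6) and (13), the modulus of this function is at most $\eta_{k_*}e^{2L}\le e^{-sL}$ on $E$. Translation invariance of $K$ now gives
$$
|g-\mathcal I_Ug|\le e^{-sL}\quad\text{on }T(0,\rho_*). \tag{18}
$$
By (14), we also have $|z^{\rm aux}|_2\ge2\rho_*$ for all $z\in U$.

**Step 3: From the tube to the model class.** By continuity it suffices to consider finitely supported $x\in\mathcal M$. Since $\gamma s>1$,
$$
LJ_0^{-2s}=o(\rho_*^2). \tag{19}
$$
In particular, $\sum_{j>J_0}x_j^2\le\rho_*^2$. Hence $x_A\in T(0,\rho_*)$ for all $A\in\Lambda$, and $|x^{\rm aux}-z^{\rm aux}|_2\ge\rho_*$ for all $z\in U$. We decompose the error as
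$$
(g-\mathcal I_Ug)(x)=\underbrace{\sum_{A\in\Lambda}\Delta_A(g-\mathcal I_Ug)(x)}_{I}+\underbrace{\sum_{A\notin\Lambda}\Delta_Ag(x)}_{II}-\underbrace{\sum_{A\notin\Lambda}\Delta_A\mathcal I_Ug(x)}_{III}.
$$

*Term I.* By (18), $|I|\le\#\Lambda\,2^Je^{-sL}\le e^{-(s-1)L+o(L)}$.

*Term II.* Write $\Delta_Ag(x)$ as an integral of the mixed derivative in the variables $j\in A$. Cauchy's estimate with radii $\delta/\#A$ gives
$$|\Delta_Ag(x)|\le(\#A)!\prod_{j\in A}(eb_j/\delta).$$
If $A\notin\Lambda$, then $\prod_{j\in A}j>e^L$. Therefore
$$
|II|\le e^{-(s-1-\varepsilon)L}\sum_{k\ge0}\Big(\frac{eB}{\delta}\sum_{j>J}j^{-1-\varepsilon}\Big)^k\le2e^{-(s-1-\varepsilon)L}.
$$

*Term III.* Let $z\in U\cap V_S$ with $S\in\Lambda$, and let $t>0$. The Gaussian is a product over the coordinates, so
$$
\sum_A\prod_{j\in A}\Big(\frac j{J_0}\Big)^s\,\big|\Delta_Ae^{-t|\cdot-z|_2^2}(x)\big|
\le e^{-t\rho_*^2}\prod_{j>J}\Big(1+\Big(\frac j{J_0}\Big)^s\big|e^{-t(x_j-z_j)^2}-e^{-tz_j^2}\big|\Big).
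$$
For $j\notin S$, the difference of exponentials is at most $tb_j^2$. These factors together contribute at most $\exp(CtJ_0^{1-2s})$. For $j\in S$, the difference is at most $\sqrt t\,b_j$, so each such factor is at most
$$1+B\sqrt tJ_0^{-s}\le2\exp(B^2tJ_0^{-2s}).$$
By (19), the right-hand side is thus at most $2^J\exp(-t\rho_*^2+CtLJ_0^{-2s})\le2^J$. Integrating against $p$ and using the definition of $\Lambda$ gives
$$
\sum_{A\notin\Lambda}|\Delta_AK(\cdot,z)(x)|\le2^Je^{-sL}.
$$
By (6), the moduli of the coefficients of $\mathcal I_Ug$ sum to at most $\#U/\lambda_U$. With (13), this yields $|III|\le e^{-(s-1-2\varepsilon)L+o(L)}$.

For large $L$, the total error is at most $e^{-(s-1-3\varepsilon)L}=N^{-(s-1-3\varepsilon)/(1+3\varepsilon)}$, which completes the proof. ∎

## 5 Error Analysis and Budget Allocation

### 5.1 The Full Surrogate

We use the following sampling inequality (Arcangéli et al., 2007; see also Kempf, 2026, Section 3.3). If $Y\subseteq\mathcal D$ has sufficiently small fill distance $h$, then
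$$
\|v\|_{L_2(\mathcal D)}\le C\big(h^\sigma\|v\|_{H^\sigma(\mathcal D)}+h^{d/2}|S_Yv|_2\big),\qquad v\in H^\sigma(\mathcal D). \tag{20}
$$

**Theorem 6.** *Fix $\nu,\tau>0$ and $\varepsilon\in(0,\delta)$, and let Assumption 1 hold. There are $C$ and $N_0$ such that for all $N,n,m\ge N_0$, one can choose at most $N$ training inputs with*
$$
\sup_{u\in\mathcal M}\|\mathcal G(u)-\mathcal A(u)\|_{L_2(\mathcal D)}\le C\Big(\min(N,n)^{-(s-1)+\varepsilon}+m^{-\sigma/d}\Big).
$$
*The constants and the training inputs do not depend on $\mathcal G$. The inputs lie within $\ell_1$-distance $\varepsilon$ of $\mathcal M$.*

*Proof.* The functions $\psi_1,\dots,\psi_n$ are orthonormal for the normalized counting measure on $X$. Hence the root-mean-square distance between two sensor vectors equals the $\ell_2$-distance between their trigonometric interpolants.

Let $\tilde x$ be the interpolant of $x\in\mathcal M$. The frequencies that alias onto $\pm\xi$ are $\pm\xi+n^{1/d_\Omega}k$ with $k\in\mathbb Z^{d_\Omega}\setminus\{0\}$. Thus, for $j\le n$,
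$$
|\tilde x_j-x_j|\le Cn^{-s}\sum_{k\ne0}|k|_\infty^{-sd_\Omega}\le C_1n^{-s}.
$$
Consequently, $|\tilde x-x|_1\le Cn^{1-s}$. Moreover, $\tilde x$ lies in the class $\widetilde{\mathcal M}$ with bounds $b_j+C_1n^{-s}$ for $j\le n$ and $0$ for $j>n$. This class satisfies (2) with the constant $B+C_1$, and it lies within $\ell_1$-distance $C_1n^{1-s}$ of $\mathcal M$.

Apply Theorem 5 to $\widetilde{\mathcal M}$, with $\delta/2$, $\varepsilon/2$ and the budget $\min(N,n)$. The resulting inputs equal their own trigonometric interpolants. So for $y\in Y$ and $g=\mathcal G(\cdot)(y)$, the offline prediction of $g(x)$ is $\mathcal I_Ug(\tilde x)$. Cauchy's estimate gives $|g(x)-g(\tilde x)|\le Cn^{1-s}$. Every component of $w=A_{\rm off}(S_Xu)$ therefore has error at most
$$\eta=C\min(N,n)^{-(s-1)+\varepsilon}.$$

Put $v=\mathcal G(u)$ and $\hat v=A_{\rm on}(w)$. Comparing with $v$ in the online minimization gives
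$$
|S_Y\hat v-w|_2^2+\lambda\|\hat v\|_{\mathcal V}^2\le m\eta^2+C\lambda .
$$
Hence $\|\hat v-v\|_{H^\sigma}\le C(1+m^{\sigma/d}\eta)$ and $|S_Y(\hat v-v)|_2\le C\sqrt m\,(\eta+m^{-\sigma/d})$. Inserting these bounds into (20) proves the claim. ∎

### 5.2 Optimality and the Budget Rule

The matching lower bound follows from standard fooling arguments.

**Theorem 7.** *Let $b_j=Bj^{-s}$. Consider any deterministic method that observes the outputs at $m$ fixed points for $N$ adaptively chosen inputs, and that sees the test input through $n$ fixed linear functionals. Its worst-case $L_2(\mathcal D)$ error, over $u\in\mathcal M$ and over the operators in Assumption 1, is at least*
$$c\,\big(N^{-(s-1)}+n^{-(s-1)}+m^{-\sigma/d}\big).$$

*Proof.* A subspace of $\mathbb R^{2q}$ of codimension at most $q$ contains a vector $a\in[-1,1]^{2q}$ with at least $q$ entries equal to $\pm1$. Indeed, any extreme point of its intersection with the cube has this property. For such $a$, let $\mathcal G_a(x)$ be the constant function $c\langle a,x\rangle$. For a small fixed $c>0$, it satisfies Assumption 1.

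For the first term, take $q=N$ and choose $a$ orthogonal to the inputs that the method selects for $\mathcal G=0$. Then $\mathcal G_a$ and $-\mathcal G_a$ produce the same data, while $\sup_{x\in\mathcal M}\langle a,x\rangle\ge Nb_{2N}$.

For the second term, take $q=n$ and choose $a$ in the kernel of the input functionals. The inputs $\pm b_{2n}a\in\mathcal M$ are indistinguishable, while their images under $\mathcal G_a$ differ by at least $2cnb_{2n}$.

For the third term, divide a cube in $\mathcal D$ into between $2m$ and $Cm$ congruent cubes. Place a smooth bump of height $cm^{-\sigma/d}$ in each cube whose interior contains no output point. The sum $v$ satisfies $\|v\|_{H^\sigma}\le1$, $\|v\|_\infty\le1$ and $\|v\|_{L_2}\ge c'm^{-\sigma/d}$. The constant operators $\pm v$ produce the same data. ∎

Theorems 6 and 7 give the replacement for (1).

**Corollary 8 (Budget Allocation Rule).** *Let Assumption 1 hold with $b_j=Bj^{-s}$. For every fixed Matérn kernel and every $\varepsilon>0$, the surrogate with designed inputs attains the rate $m^{-\sigma/d}$ if*
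$$
\frac{\log\min(N,n)}{\log m}\ \ge\ \frac{\sigma}{d(s-1)}+\varepsilon .
$$
*Every method in Theorem 7 that attains this rate in the worst case needs $\min(N,n)\ge c\,m^{\sigma/(d(s-1))}$.*

**Remark 9 (Comparison with Kempf, 2026).** The exponent in Corollary 8 depends on neither $n$ nor $\nu$, and no native-space norm of a discretized operator enters the estimate. In exchange, we assume holomorphy and use a particular design. If $b_j$ decays faster than every power, Theorem 5 applies for every $s$, and the error can be made smaller than any fixed power of $1/N$. This is consistent with saturation in fixed dimension, because the number of coordinates used by the design grows with $N$.

## 6 Training inside the Model Class

We now show that the design has to leave $\mathcal M$. To isolate the offline stage, we take scalar targets and fully observed inputs. For $\mu\ge0$, let $\mathcal Q_{\mu,U}g$ be the minimizer of
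$$\sum_{z\in U}|f(z)-g(z)|^2+\mu\|f\|_{\mathcal H}^2,$$
where $\mu=0$ means interpolation. Points may be repeated.

**Theorem 10.** *Let $b_j=Bj^{-s}$ with $s>1$, and fix $\nu,\delta,\varepsilon>0$. There are $c,C>0$ such that the following statements hold for all $N$.*

1. *There is a $g\in\operatorname{Hol}(\mathcal M,\delta)$ such that for every $U\subseteq\mathcal M$ with at most $N$ points, every length scale $\tau>0$ and every $\mu\ge0$,*
$$\sup_{\mathcal M}|g-\mathcal Q_{\mu,U}g|\ge c\,N^{-\frac{s-1}{2s-1}-\varepsilon}.$$
2. *For every $g\in\operatorname{Hol}(\mathcal M,\delta)$ there is a $U\subseteq\mathcal M$ with at most $N$ points such that, with $\tau=\mu=1$,*
$$\sup_{\mathcal M}|g-\mathcal Q_{1,U}g|\le C\,N^{-\frac{s-1}{2s-1}+\varepsilon}.$$

*Proof.* *Part 1.* Fix an integer $k>\nu$. Constants may depend on $k$, but not on $\tau$ or $U$. Put $P=\int_1^\infty p$. Since $e^{-1/(4\tau^2t)}$ increases with $t$,
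$$
\int_{t_1}^\infty p(t)\,dt\ge t_1^{-\nu}P\quad(t_1\ge1),\qquad\int_0^\infty\min(t^k,1)\,p(t)\,dt\le CP. \tag{21}
$$

*The norm of an interpolated exponential.* Work in the finite-dimensional span of $U$ and a vector $\zeta\ne0$. For coefficients $(w_z)_{z\in U}$, write $\hat w(\xi)=\sum_zw_ze^{i\langle\xi,z\rangle}$. Let $G$ be centered Gaussian with covariance $2tI$. Let $G'$ be the same, except that its variance in the direction $\zeta$ is $t$. If $t\ge|\zeta|_2^2$, the density of $\zeta+G'$ is at most $\sqrt{2e}$ times that of $G$.

The matrix $(\mathbb Ee^{i\langle G',z-z'\rangle})_{z,z'}$ is the entrywise square of a Gaussian kernel matrix. Its entries are therefore $\langle v_z,v_{z'}\rangle^2$ for some unit vectors $v_z\in\mathbb R^N$. Following Vybíral (2020), we bound a Frobenius norm from below by a trace:
$$
\sqrt{2e}\ \mathbb E|\hat w(G)|^2\ge\mathbb E|\hat w(\zeta+G')|^2=\Big\|\sum_zw_ze^{i\langle\zeta,z\rangle}v_zv_z^{\mathsf T}\Big\|_F^2\ge\frac{|\hat w(\zeta)|^2}{N}.
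$$
Integrate against $p$ over $t\ge1+|\zeta|_2^2$. By (4) and (21),
$$
\|\mathcal I_Ue^{i\langle\zeta,\cdot\rangle}\|_{\mathcal H}\le C\sqrt{N/P}\,(1+|\zeta|_2)^\nu. \tag{22}
$$
This bound needs no separation of the points.

*The target.* For a large integer $q\ge2k$, define the blocks $I_i=\{iq+1,\dots,(i+1)q\}$, $1\le i\le k$. Put $b_*=b_{(k+1)q}$ and $\beta=\sqrt q\,b_*\le1$. The orthonormal coordinates $\xi_i(x)=q^{-1/2}\sum_{j\in I_i}x_j$ satisfy $|\xi_i|\le(k+1)^s\beta$ on $\mathcal M$. Let
$$
g(x)=(|b|_1+\delta)^{-k}\prod_{i=1}^k\sum_{j\in I_i}x_j=a\prod_{i=1}^k\frac{\xi_i(x)}\beta,\qquad a=\Big(\frac{qb_*}{|b|_1+\delta}\Big)^k .
$$
Then $g\in\operatorname{Hol}(\mathcal M,\delta)$. On $\mathcal M$, it equals $a\chi(\xi/\beta)$ for a fixed $\chi\in C_c^\infty(\mathbb R^k)$. Since $U\subseteq\mathcal M$, Fourier inversion of $\chi$ and (22) give
$$
\|\mathcal Q_{\mu,U}g\|_{\mathcal H}\le\|\mathcal I_Ug\|_{\mathcal H}\le Ca\beta^{-\nu}\sqrt{N/P}. \tag{23}
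$$

*A test functional.* Let $x\in\mathcal M$ be random, with $x_j$ uniform on $[-b_j,b_j]$ for $j\le2k$, with $x_j=\epsilon_ib_*$ on $I_i$ for uniform signs $\epsilon_i$, and with all other coordinates zero. All choices are independent. The functional $\varphi(f)=\mathbb E[\epsilon_1\cdots\epsilon_kf(x)]$ satisfies $|\varphi(f)|\le\sup_{\mathcal M}|f|$ and $\varphi(g)=a$. If $x'$ is an independent copy of $x$, then
$$
\|\varphi\|_{\mathcal H^*}^2=\int_0^\infty\Big(\frac{1-e^{-4t\beta^2}}2\Big)^k\prod_{j\le2k}\mathbb Ee^{-t(x_j-x_j')^2}\,p(t)\,dt\le C\beta^{2k}P .
$$
Here we bounded each expectation by $C\min(1,t^{-1/2})$ and used (21).

Together with (23), this gives $|\varphi(\mathcal Q_{\mu,U}g)|\le Ca\sqrt N\beta^{k-\nu}$. Since $\beta$ is a constant multiple of $q^{1/2-s}$, the right-hand side is at most $a/2$ for
$$q=\big\lceil C'N^{1/((2s-1)(k-\nu))}\big\rceil$$
with $C'$ large. The uniform error is then at least
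$$
\frac a2\ge cN^{-\frac{s-1}{2s-1}\cdot\frac k{k-\nu}} .
$$
Taking $k$ large proves part 1.

*Part 2.* Let $f_0=0$. Inductively, choose $z_{i+1}$ to maximize $|g-f_i|$ on the compact set $\mathcal M$, and let $f_{i+1}$ be the regression solution on $z_1,\dots,z_{i+1}$.

The minimum value of the regression functional on $i$ points is $\mathbf g^*(\mathbf K+I)^{-1}\mathbf g$, where $\mathbf g$ is the data vector and $\mathbf K$ the kernel matrix. By block inversion, adding $z_{i+1}$ increases this value by $|g(z_{i+1})-f_i(z_{i+1})|^2$ divided by a Schur complement, which is at most $2$. Hence, for every $h\in\mathcal H$,
$$
\min_{i<N}\ \sup_{\mathcal M}|g-f_i|^2\le\frac2N\|h\|_{\mathcal H}^2+2\sup_{\mathcal M}|g-h|^2 .
$$
Take for $h$ the interpolant from Theorem 5 with budget $N_1=\lceil N^{1/(2s-1)}\rceil$ and a small $\varepsilon'$. By (6), $\|h\|_{\mathcal H}^2\le N_1^{1+\varepsilon'}$, and $\sup_{\mathcal M}|g-h|\le N_1^{-(s-1)+\varepsilon'}$. This proves part 2 for large $N$. Enlarging $C$ covers the remaining $N$. ∎

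## 7 Application to Darcy Flow

Consider the benchmark equation of Kempf (2026),
$$
-\operatorname{div}(e^u\nabla v)=1\quad\text{in }\mathcal D=(0,1)^2,\qquad v=0\quad\text{on }\partial\mathcal D,
$$
and let $\mathcal G(u)=v$. We take the model class (2) with $d_\Omega=2$ and $s>3/2$.

Since $\|\nabla\psi_j\|_\infty\le Cj^{1/2}$, the class $\mathcal M$ is bounded in $C^1$. The identity $-\Delta v=e^{-u}+\nabla u\cdot\nabla v$ and $H^2$-regularity of the Dirichlet Laplacian on convex domains (Grisvard, 1985) then bound $\mathcal G(\mathcal M)$ in $H^2(\mathcal D)$.

By Gröger (1989), there is an $r>2$, depending only on the domain and the ellipticity bounds, such that $-\operatorname{div}(e^u\nabla\cdot):W_0^{1,r}\to W^{-1,r}$ has a uniformly bounded inverse for $u\in\mathcal M$. A Neumann series extends this inverse holomorphically, with a uniform bound, to a complex $\ell_1$-neighborhood of $\mathcal M$. Since $W^{1,r}(\mathcal D)$ embeds into $C(\overline{\mathcal D})$, a constant multiple of $\mathcal G$ satisfies Assumption 1 with $\sigma=d=2$.

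By Theorem 6, the Matérn-$3/2$ kernel with designed inputs therefore attains the error $O(m^{-1})$, uniformly on $\mathcal M$, with $N$ and $n$ of order $m^{1/(s-1)+\varepsilon}$. The lower bounds in Theorems 7 and 10 concern the holomorphic class, and we do not claim them for this particular operator.

## 8 Conclusion

For bounded holomorphic operators with exact data and coefficient decay $j^{-s}$, $s>1$, the best worst-case exponent of a Matérn kernel depends on where it is trained. With fully observed inputs inside the model class, it is $(s-1)/(2s-1)$. In any neighborhood of the class, it is $s-1$, which no deterministic method can exceed. Neither exponent depends on the smoothness of the kernel.

These results are asymptotic. The threshold $N_0$ in our proof is very large, and we have not bounded the cost of computing the design. By (6), label errors are amplified by at most $N^{1/2+\varepsilon}$, so polynomially small solver errors are admissible, but noise of fixed size is not covered. It remains open to find explicit designs that realize the gain at practical sample sizes, and to determine the best exponent inside the model class for individual operators such as Darcy flow.
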